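# Network reconstruction in log-linear time from arbitrarily weak perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse network on $N$ nodes can often be identified from $O(\log N)$ snapshots of its state, but finding it takes far longer than reading them. For purely observational data, no near-linear algorithm is known even when the network has a single edge. We show that this obstacle disappears if the nodes can be exposed to external fields, however weak. The fields are chosen in advance, without knowledge of the network, and are arranged so that the nodes influencing a given node can be decoded from its response. With $O(\log N)$ snapshots and $O(N\log N)$ time we reconstruct Ising models with bounded total coupling per node at any temperature, well-conditioned Gaussian models, and directed kinetic Ising models observed along one trajectory. The same bounds hold for every bounded-degree spin system in thermal equilibrium, classical or quantum, with interactions of any order. This last result rests on a proof that the response to weak fields determines the response to pinning, uniformly in the system size. For spin systems both bounds are optimal in $N$. The cost is polynomial in the inverse field strength, and no conjecture, correlation decay, or linear response approximation is used.

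## I. Introduction

The couplings of an interacting system usually have to be inferred from the behavior they produce. Standard instances are the inverse Ising problem [1], the estimation of a sparse Gaussian precision matrix [2], and their counterparts for time series. The network typically has $O(N)$ edges and is determined by $O(\log N)$ snapshots. Input and output are then nearly linear in $N$, and one would like the computation to be so as well.

The standard algorithms with guarantees are much slower. For Ising models at arbitrary temperature they take about $N^2$ steps [3–5], and Bresler [3] asked whether a time proportional to the number of edges might be possible. Interactions of order $k$ raise the cost to $N^{O(k)}$ [5], or to about $N^2$ if Glauber dynamics is observed [6]. For quantum thermal states, efficient learning at all temperatures was first achieved with the interaction graph given [7, 8]. The graph itself has recently been learned at high temperature [9], and for lattices at any inverse temperature $\beta$ in time $N^{\mathrm{poly}(\beta)}$ [10].

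Peixoto [11] proposed a general route to log-linear time: update only the most promising couplings, and locate them without scanning all pairs. His analysis is conditional on a conjecture about second-neighbor search, and assumes that the number of iterations is bounded. An unconditional version faces a basic obstacle. Reconstructing an Ising model with one edge is the *light bulb problem*, that of finding a correlated pair among $N$ random sequences. The algorithms of Refs. [12, 13] solve it in subquadratic time, but their exponents would be at least $4/3$ even with optimal matrix multiplication. To our knowledge, no near-linear algorithm is known.

Here we prove that log-linear reconstruction becomes possible with a small amount of control. During each experiment, every node is exposed to a field of strength at most $\varepsilon$. For every fixed $\varepsilon>0$, we obtain $O(\log N)$ snapshots and $O(N\log N)$ time for:

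- Ising models at any temperature and Gaussian models, with no bound on the degrees (Theorem 5);
- directed kinetic Ising models, from a single trajectory (Theorem 6);
- all bounded-degree classical or quantum spin systems at any temperature, including higher-order interactions (Theorem 10).

The algorithms cited above need no control, so these results concern a stronger form of access. They show how little additional access is required. Fields of strength $N^{-o(1)}$ still give time $N^{1+o(1)}$.

The difficulty is that weak fields on all nodes do not amount to a small perturbation. They can select the phase of a ferromagnet, and the state of one spin may then depend on all $N$ fields in a highly nonlinear way. We therefore use only relations that hold for every value of the distant fields and that survive averaging over them.

Perturbations have long been used to infer networks [14–16], and random biases are known to make hidden variables easier to find [17, 18]. We are not aware of an earlier near-linear guarantee from weak fields. Several of our tools are borrowed. The decoder is a variant of the Goldreich–Levin algorithm [19], in the non-adaptive form for sparse frequencies developed in Refs. [20, 21]. The descent uses the regret bound of Ref. [22]. Our Ising statistic combines the screening weights of Ref. [4] with a covariance inequality in the spirit of Ref. [3]. Extrapolation through a zero-free region follows the idea of Barvinok's interpolation method [23].

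Sec. II fixes the setting, and Sec. III gives the algorithm and its complexity. Sec. IV applies it to pairwise models, and Sec. V treats higher-order and quantum interactions. Sec. VI examines optimality, and Sec. VII concludes.

## II. Reconstruction scenario with weak fields

The Ising model in an applied field $h\in\mathbb R^N$ is the distribution

$$
P_h(x)\propto\exp\Big(\sum_{i<j}W_{ij}x_ix_j+\sum_i(\theta_i+h_i)x_i\Big),\qquad x\in\{\pm1\}^N. \tag{1}
$$

Here $W$ is symmetric with zero diagonal, and both $W$ and $\theta$ are unknown. We assume only that $\sum_j|W_{ij}|+|\theta_i|\le\lambda$ for every $i$. The inverse temperature is absorbed in $\lambda$.

The Gaussian model has density

$$
P_h(x)\propto\exp\big(-\tfrac12x^\top Wx+h\cdot x\big),\qquad x\in\mathbb R^N, \tag{2}
$$

where $\sum_j|W_{ij}|\le\lambda$ for every $i$, and $W\succeq I/\lambda$.

A *snapshot* is an independent sample at a field of our choice with $\|h\|_\infty\le\varepsilon$. All fields will be chosen before any data are seen. The goal is to estimate every coupling within $\eta$, listing only the nonzero estimates. If all nonzero couplings exceed $2\eta$ in magnitude, thresholding then gives the exact network. Throughout, $\lambda\ge1$ and $\varepsilon,\eta\in(0,1]$ are known.

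Arithmetic operations, elementary functions, and accesses to memory with $O(\log N)$-bit addresses have unit cost. Running times are expectations over the algorithm's random choices. By adding isolated dummy nodes, we may assume that $N$ exceeds any fixed polynomial in the parameters that appear in a bound. This does not change the form of the bound.

We index field patterns by strings $\omega\in\mathbb F_2^n$. For a function $f:\mathbb F_2^n\to[-1,1]$, write

$$
\chi_\xi(\omega)=(-1)^{\xi\cdot\omega},\qquad \hat f(\xi)=\mathbb E_\omega[f(\omega)\chi_\xi(\omega)],
$$

with $\omega$ uniform. Then $f=\sum_\xi\hat f(\xi)\chi_\xi$, and Parseval's identity gives $\sum_\xi\hat f(\xi)^2\le1$. We write $|\xi|$ for the Hamming weight and $e_j$ for a unit vector.

For pairwise models we take $n=N$ and $h_j=\varepsilon(-1)^{\omega_j}$. If $f$ is the mean of an observable, then $\hat f(e_j)$ is its response to the field at $j$, averaged over all the other fields.

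## III. Log-linear network reconstruction

As in Ref. [11], we alternate between finding a few promising entries and updating them. The entries are now selected by their responses, which can be decoded without a search over nodes.

Let $W_i$ be row $i$ of $W$. Let $\mathcal B_i=\{v:\|v\|_1\le\lambda\}$, with the further constraint $v_i=0$ in the Ising case. A *score* for node $i$ is a number $y\in[-1,1]$ computed from a trial row $v\in\mathcal B_i$, a field $h$, and $r$ snapshots at that field, in time $O(r(1+|\operatorname{supp}v|))$. Its *response vector* has entries

$$
g_j(v)=\mathbb E[\,y\,h_j/\varepsilon\,],\qquad h\text{ uniform on }\{\pm\varepsilon\}^N.
$$

In Sec. IV we construct scores for which $g(v)$ points toward $W_i$.

**Algorithm 1: Greedy response descent.** The parameters are a tolerance $\tau$, a step size $\gamma$, and a number of iterations $T$.

1. Start every node at $v=0$.
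2. In each iteration, use a fresh set of field patterns from Algorithm 2, with $n=N$ and $d=1$, and fresh snapshots.
   - Compute every node's score at every pattern.
   - Decode the scores to obtain a sparse approximation $\tilde g$ of each node's response vector.
   - At node $i$, replace $v$ by the Euclidean projection of $v+\gamma\tilde g$ onto $\mathcal B_i$.
3. For each node, return the average of the $T$ trial rows at which its scores were evaluated.

The decoder finds large Fourier coefficients of weight at most $d$. Values $d>1$ will be needed in Sec. V. It uses the following standard property of binary BCH codes [24, 25]. With $l=\lceil\log_2(n+1)\rceil$, there is a $dl\times n$ matrix $Q$ over $\mathbb F_2$ such that any $\xi$ with $|\xi|\le d$ can be recovered from $Q\xi$. Recovery, or rejection of an invalid input, takes an expected $\mathrm{poly}(d)\,l$ operations in $\mathbb F_{2^l}$. Tables of size $O(n)$ make each such operation take constant time. For $d=1$, column $j$ of $Q$ is just the binary expansion of $j$.

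Assume $0<\tau\le1/2$, $n\le dN$, and $N\ge d/\tau$. Set

$$
s=\max\Big\{\Big\lfloor\frac{\tau^2\log_2N}{2000}\Big\rfloor,\ \big\lceil C_0\log_2(d/\tau)\big\rceil\Big\},\qquad
\kappa=\Big\lceil\frac{dl}{s}\Big\rceil,\qquad
\ell=\Big\lceil\frac{100s}{\tau^2}\Big\rceil .
$$

Then $s=O(\log N)$, $(\log N)/s=O(\tau^{-2})$, and $\kappa=O(d\tau^{-2})$. We choose the absolute constant $C_0$ so that

$$
2^{s/2}\ge20\kappa/\tau^2. \tag{3}
$$

Split $Q$ into matrices $Q_1,\dots,Q_\kappa$ of $s$ rows each, padding with zero rows.

**Algorithm 2: FindBest.** Steps 1–4 form one *repetition*. Perform $\lceil20\log_2N/s\rceil$ independent repetitions, followed by step 5.

1. Draw a uniform matrix $R\in\mathbb F_2^{s\times n}$ and a uniform shift $b\in\mathbb F_2^n$. Define $A_c\xi=(R\xi,Q_c\xi)$. We call the first half of a label $u\in\mathbb F_2^{2s}$ its *name*.
2. For each *block* $c=1,\dots,\kappa$, draw independent uniform $\alpha^1,\dots,\alpha^\ell\in\mathbb F_2^{2s}$ and use the patterns $\omega^m=b+A_c^\top\alpha^m$.
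3. For each node and block, round the node's answers $y^m$ to $\pm1$ at random, preserving their means. Call a label $u$ *large* if
$$
\tilde G(u)=\frac1\ell\sum_my^m\chi_u(\alpha^m)
$$
has magnitude at least $\tau/2$. List the large labels, and discard the list if it has more than $16/\tau^2$ entries.
4. For each name that occurs exactly once in each of a node's $\kappa$ lists, concatenate the second halves of those labels. Decode the result as $Q\xi$, and add $\xi$ to the node's candidates.
5. Use $O(\tau^{-2}\log N)$ further uniform patterns to estimate the coefficient of each candidate by the sample mean of $y\chi_\xi(\omega)$. Set all other coefficients to zero.

The same patterns serve all nodes.

### A. Algorithmic complexity

**Lemma 1.** *Let $f_1,\dots,f_N:\mathbb F_2^n\to[-1,1]$ be fixed before the patterns are drawn. Suppose that, given the patterns, the answers at different patterns are independent, and the answer of node $i$ at $\omega$ lies in $[-1,1]$ and has mean $f_i(\omega)$.*

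*Then Algorithm 2 uses $\mathrm{poly}(d/\tau)\log N$ patterns and time $\mathrm{poly}(d/\tau)\,N\log N$. It returns vectors $\tilde f_i$ with at most $L=O(\tau^{-4})$ nonzero entries each, all in $[-1,1]$. With probability at least $1-N^{-5}$,*

$$
|\tilde f_i(\xi)-\hat f_i(\xi)|\le\tau\qquad\text{for all }i\text{ and all }|\xi|\le d .
$$

*Proof.* Fix $f=f_i$ and $\xi$ with $|\xi|\le d$ and $|\hat f(\xi)|\ge\tau$. In block $c$, the function $\alpha\mapsto f(b+A_c^\top\alpha)$ has Fourier coefficients

$$
G(u)=\sum_{\xi':\,A_c\xi'=u}\hat f(\xi')\chi_{\xi'}(b). \tag{4}
$$

Consider two events:

(i) $|\tilde G(u)-G(u)|<\tau/4$ for all $u$.

(ii) $|G(A_c\xi)|\ge3\tau/4$, and $|G(u)|\le\tau/4$ for every other label $u$ with name $R\xi$.

Given $R$ and $b$, each $\tilde G(u)$ is an average of independent signs with mean $G(u)$. By Hoeffding's inequality, (i) fails with probability at most $2\cdot4^se^{-\ell\tau^2/32}\le2\cdot2^{-s}$.

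For (ii), let $G'(u)$ be the sum (4) without the term $\xi'=\xi$. The characters $\chi_{\xi'}(b)$ are orthonormal, so

$$
\mathbb E\sum_{u\text{ with name }R\xi}G'(u)^2=\sum_{\xi'\ne\xi}\hat f(\xi')^2\,\mathbb P(R\xi'=R\xi)\le2^{-s}.
$$

By Markov's inequality, (ii) fails with probability at most $16\cdot2^{-s}/\tau^2$.

On (i), every large label has $|G(u)|\ge\tau/4$. By Parseval's identity there are at most $16/\tau^2$ of them, so the list is kept. On (i) and (ii), $A_c\xi$ is the unique large label with name $R\xi$. If both events hold in every block, $\xi$ becomes a candidate. By (3), a repetition therefore misses $\xi$ with probability at most $2^{-s/2}$, and all repetitions miss it with probability at most $N^{-10}$.

There are at most $N/\tau^2\le N^3$ such pairs $(i,\xi)$, so all are found except with probability $N^{-7}$. Each node has $O(\tau^{-4})$ candidates. By Hoeffding's inequality, step 5 estimates all of them within $\tau$ except with probability $N^{-6}$. This proves the accuracy claim.

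The repetitions use $O(\tau^{-2})\kappa\ell=\mathrm{poly}(d/\tau)\log N$ patterns, each of which can be written down in time $O(n)$. Steps 4 and 5 cost $\mathrm{poly}(d/\tau)\log N$ per node.

In step 3, a fast Walsh–Hadamard transform processes one answer string in time $O(\ell+s4^s)$. If the second term attains the maximum defining $s$, this is $\mathrm{poly}(d/\tau)$. Otherwise $\ell\le1+\frac1{20}\log_2N$ and $4^s\le N^{1/1000}$. We can then tabulate the lists for all $2^\ell$ answer strings in time $O(N)$ per block, after which each node needs one lookup per block. ∎

Next we bound the number of iterations independently of $N$.

**Lemma 2.** *Suppose that, for some $\mu\in(0,1]$, the scores satisfy*

$$
(W_i-v)\cdot g(v)\ge\mu\big(\|W_i-v\|_\infty^2-\eta^2/2\big)\qquad\text{for all }i\text{ and }v\in\mathcal B_i. \tag{5}
$$

*Then Algorithm 1, with suitable parameters, estimates all entries of $W$ within $\eta$ with probability at least $1-1/N$. It uses $r\,\mathrm{poly}(\lambda/(\mu\eta))\log N$ snapshots and time $r\,\mathrm{poly}(\lambda/(\mu\eta))\,N\log N$.*

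*Proof.* Take

$$
\tau=\frac{\mu\eta^2}{8\lambda},\qquad T=\Big\lceil\frac{16\lambda^2L}{\mu^2\eta^4}\Big\rceil,\qquad\gamma=\frac{\lambda}{\sqrt{LT}} .
$$

Conditionally on earlier iterations, the trial rows are fixed, so Lemma 1 applies to the mean scores. Except with probability $TN^{-5}\le1/N$, we have $\|\tilde g-g\|_\infty\le\tau$ at every node and iteration. In addition, $\|\tilde g\|_2^2\le L$.

Fix $i$ and let $u_t=W_i-v_t$ be the error at iteration $t$. Since $W_i\in\mathcal B_i$, projection does not increase the distance to $W_i$. Hence

$$
\|u_{t+1}\|_2^2\le\|u_t\|_2^2-2\gamma\,u_t\cdot\tilde g_t+\gamma^2L .
$$

Summing over $t$ gives

$$
\frac1T\sum_tu_t\cdot\tilde g_t\le\frac{\lambda^2}{2\gamma T}+\frac{\gamma L}{2}=\lambda\sqrt{L/T}\le\frac{\mu\eta^2}{4}.
$$

As $\|u_t\|_1\le2\lambda$, replacing $\tilde g_t$ by $g(v_t)$ adds at most $2\lambda\tau=\mu\eta^2/4$. Inequality (5) now yields $T^{-1}\sum_t\|u_t\|_\infty^2\le\eta^2$. By convexity, the averaged row has error at most $\eta$.

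Projection onto an $\ell_1$ ball is soft thresholding and does not enlarge the support. Each trial row thus has at most $TL$ nonzero entries, and the resource bounds follow from Lemma 1. ∎

## IV. Pairwise models

### A. Independent snapshots

For the Ising model, we reweight the snapshots to cancel the couplings that have already been estimated. The score is

$$
y=\frac{\sum_{k=1}^rx_i^{(k)}w^{(k)}}{\sum_{k=1}^rw^{(k)}},\qquad w^{(k)}=\exp\big(-x_i^{(k)}\,v\cdot x^{(k)}\big). \tag{6}
$$

**Lemma 3.** *If $\varepsilon^2\le e^{-12\lambda}\eta^2/(8\lambda)$ and $r\ge4e^{4\lambda}/\varepsilon^6$, the score (6) satisfies (5) with $\mu=\varepsilon e^{-12\lambda}$.*

*Proof.* Put $u=W_i-v$. The distribution $P_{h,v}\propto P_h\,e^{-x_iv\cdot x}$ is an Ising model whose couplings at node $i$ are $u$. In this model, the total local field at any node has magnitude at most $3\lambda$. Let $m(h)$ be the mean of $x_i$ under $P_{h,v}$.

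Under $P_h$, the variables $(x_i^{(k)}-m(h))w^{(k)}$ are independent, centered, and bounded by $2e^\lambda$. Each weight is at least $e^{-\lambda}$. Therefore

$$
\big|\mathbb E[y\mid h]-m(h)\big|\le2e^{2\lambda}/\sqrt r\le\varepsilon^3. \tag{7}
$$

For $j\ne i$, the conditional mean of $x_i$ given $x_j$ does not depend on $h_j$. As a function of $h_j$ alone, $m$ thus has the form $c_1+c_2\tanh(h_j+c_3)$ with $|c_2|\le1$, and so $|\partial_j^3m|\le2$. The trapezoidal rule gives

$$
\Big|\tfrac12\big[m|_{h_j=\varepsilon}-m|_{h_j=-\varepsilon}\big]-\tfrac\varepsilon2\big[\partial_jm|_{h_j=\varepsilon}+\partial_jm|_{h_j=-\varepsilon}\big]\Big|\le\varepsilon^3 .
$$

We have $\partial_jm=\operatorname{Cov}_{h,v}(x_i,x_j)$. Averaging over the other fields and using (7), we obtain

$$
\big|g_j(v)-\varepsilon\,\mathbb E_h\operatorname{Cov}_{h,v}(x_i,x_j)\big|\le2\varepsilon^3. \tag{8}
$$

Now fix any $h$, and let $Z=u\cdot x$, which does not involve $x_i$. Conditioning on the spins other than $i$,

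$$
\operatorname{Cov}_{h,v}(x_i,Z)=\operatorname{Cov}_{h,v}\big(\tanh(Z+\theta_i+h_i),Z\big)\ge e^{-6\lambda}\operatorname{Var}_{h,v}Z,
$$

because $\tanh$ has slope at least $e^{-6\lambda}$ on $[-3\lambda,3\lambda]$. Conditioning instead on the spins other than $j$ gives $\operatorname{Var}_{h,v}Z\ge e^{-6\lambda}u_j^2$ for each $j$. Combining these bounds with (8),

$$
u\cdot g(v)\ge\varepsilon e^{-12\lambda}\|u\|_\infty^2-4\lambda\varepsilon^3 .
$$

The condition on $\varepsilon$ turns this into (5). ∎

**Lemma 4.** *For the Gaussian model, let $\Lambda=20\lambda^6/(\varepsilon\eta^2)$, and let $y$ be $(h_i-v\cdot x)/\Lambda$ clipped to $[-1,1]$. This score, with $r=1$, satisfies (5) with $\mu=\varepsilon/(\lambda\Lambda)$.*

*Proof.* Let $\Sigma=W^{-1}$, so that $I/\lambda\preceq\Sigma\preceq\lambda I$. Put $u=W_i-v$ and $q=h_i-v\cdot x$. Given $h$, the variable $q$ has mean $u\cdot\Sigma h$ and variance $v\cdot\Sigma v$. Hence

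$$
\mathbb E[q\,h_j/\varepsilon]=\varepsilon(\Sigma u)_j,\qquad\mathbb Eq^2=\varepsilon^2\|\Sigma u\|_2^2+v\cdot\Sigma v\le5\lambda^4 .
$$

Since $|\Lambda y-q|\le q^2/\Lambda$, we get $|\Lambda g_j(v)-\varepsilon(\Sigma u)_j|\le5\lambda^4/\Lambda$. It follows that

$$
u\cdot g(v)\ge\frac{\varepsilon}{\lambda\Lambda}\|u\|_2^2-\frac{10\lambda^5}{\Lambda^2}=\mu\big(\|u\|_2^2-\eta^2/2\big).\qquad∎
$$

**Theorem 5.** *With non-adaptive fields of strength at most $\varepsilon$, all couplings of the Ising model (1) can be estimated within $\eta$, with probability at least $1-1/N$, from $C\log N$ snapshots and in time $CN\log N$, where $C=\mathrm{poly}(e^\lambda/(\varepsilon\eta))$. The same holds for the Gaussian model (2), with $C=\mathrm{poly}(\lambda/(\varepsilon\eta))$.*

*Proof.* In the Ising case, first decrease $\varepsilon$ if necessary to meet the condition of Lemma 3. Then combine Lemma 2 with Lemma 3 or Lemma 4. ∎

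### B. A single time series

In the kinetic Ising model, the spins $x_i(t+1)\in\{\pm1\}$ are independent given the past, with means

$$
\tanh\Big(\sum_jW_{ij}x_j(t)+\theta_i+h_i(t)\Big).
$$

The matrix $W$ need not be symmetric. We call $j$ a *parent* of $i$ if $W_{ij}\neq0$.

**Theorem 6.** *Suppose that $\sum_j|W_{ij}|+|\theta_i|\le\lambda$ for all $i$, every node has at most $\Delta$ parents, and all nonzero couplings have magnitude at least $\eta$. Let $C=\mathrm{poly}(2^\Delta e^\lambda/(\varepsilon\eta))$. With non-adaptive fields of strength $\varepsilon$, one trajectory of length $C\log N$ from any initial state suffices to recover the directed network in time $CN\log N$, with probability at least $1-1/N$.*

*Proof.* Apply pattern $m$ of Algorithm 2 at time $2m$, apply no field at time $2m+1$, and take $x_i(2m+2)$ as the answer. Given $x(2m)$, its mean is a function $F_m(\omega)$ of the bits at the parents of $i$ only.

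Let $j$ be a parent. Changing $h_j$ from $-\varepsilon$ to $\varepsilon$ raises the mean of $x_j(2m+1)$ by at least $2\varepsilon e^{-4\lambda}$. The function $F_m$ is affine in that mean, with a slope of the sign of $W_{ij}$ and magnitude at least $\eta e^{-2\lambda}$. Thus $\hat F_m(e_j)$ always has the sign of $W_{ij}$, and its magnitude is at least $\varepsilon\eta e^{-6\lambda}$. For a non-parent it is zero.

Use $d=1$ and $\tau=2^{-\Delta}\varepsilon\eta e^{-6\lambda}/3$. In the proof of Lemma 1, take $\xi=e_j$, and define $G$ by (4) with $f$ replaced by the average of the $F_m$ over the block. Given $R$ and $b$, each $\alpha^m$ is independent of the trajectory up to time $2m$. So $\tilde G(u)-G(u)$ is an average of martingale differences, and the Azuma–Hoeffding inequality gives the same bound for event (i).

Event (ii) holds whenever no other vector supported on the parents of $i$ has the same image under $R$ as $e_j$. This fails with probability at most $2^{\Delta-s}\le16\cdot2^{-s}/\tau^2$.

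Both bounds hold conditionally on earlier repetitions, so all parents become candidates as before. By the same martingale inequality, the estimates in step 5 are within $\tau$ of the corresponding averages of $\hat F_m(e_j)$. The parents are therefore exactly the candidates whose estimates have magnitude at least $2\tau$. ∎

## V. Higher-order and quantum interactions

Lemma 3 relies on pairwise interactions and on the possibility of reweighting samples. For a three-spin coupling, all first-order responses to other nodes can vanish. For a quantum system, reweighting measurement outcomes does not remove a term from the Hamiltonian. We now give a different argument that covers both cases.

Consider $N$ spins with

$$
H=\sum_Pc_PP,
$$

where $P$ ranges over the non-identity tensor products of $I,\sigma^x,\sigma^y,\sigma^z$. The factor $-\beta$ is absorbed in the coefficients. Let $\partial i$ be the set of other sites that share a term of $H$ with $i$. We assume, for a known $\Delta\ge1$, that

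$$
|\partial i|\le\Delta,\qquad\sum_{P:\,P_i\ne I}|c_P|\le\lambda\qquad\text{for every }i. \tag{9}
$$

Which terms are present is unknown.

A field at site $j$ has a strength $z_j\in[0,\varepsilon]$ and a direction $Y_j\in\{\pm\sigma_j^x,\pm\sigma_j^y,\pm\sigma_j^z\}$. A snapshot is obtained by measuring all spins along one common axis in a fresh copy of the state

$$
\rho\propto\exp\Big(H+\sum_jz_jY_j\Big).
$$

If $H$ involves only $\sigma^z$, this describes a classical binary Markov random field. In that case we use only the directions $\pm\sigma^z$ and only measurements of $\sigma^z$, so the whole procedure is classical.

If each $j\in\partial i$ were pinned to the $+1$ eigenvector $|Y_j\rangle$ of $Y_j$, spin $i$ would feel the local field $B(Y)\in\mathbb R^3$ given by

$$
B_a(Y)=\sum_{P:\,P_i=\sigma^a}c_P\prod_{j\ne i}\langle Y_j|P_j|Y_j\rangle,\qquad|B(Y)|\le\lambda .
$$

Its magnetization would be $m(B(Y))$, where

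$$
m(B)=\nabla\log\cosh|B|=\frac{\tanh|B|}{|B|}\,B .
$$

We will compute this magnetization from weak fields alone.

For the next three lemmas, fix a site $i$, an axis $a$, directions $Y$, and a set $U\supseteq\partial i$ with $i\notin U$ and $|U|\le2\Delta$. Put no field on $i$, the field $zY_j$ on each $j\in U$, and *arbitrary fixed fields on all remaining sites*. Let $\varphi(z)$ be the thermal expectation of $\sigma_i^a$.

We use three standard facts about $K\mapsto\log\operatorname{Tr}e^K$ on Hermitian matrices [26]. It is convex, it is 1-Lipschitz in operator norm, and its derivative in a direction $V$ is the thermal expectation $\langle V\rangle$.

**Lemma 7 (Strong fields pin).** *For $z>0$,*

$$
|\varphi(z)-m_a(B(Y))|\le2\sqrt\delta,\qquad\delta=4\lambda\sqrt{2\lambda\Delta/z}.
$$

*Proof.* Let $H_i$ be the sum of the terms of $H$ acting on $i$, and let $V=H_i-B\cdot\sigma_i$. Then $\|V\|\le2\lambda$. The projector $\Pi=\prod_{j\in\partial i}(I+Y_j)/2$ satisfies $\Pi V\Pi=0$.

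Let $K$ be $H$ plus all the fields, and define

$$
F(t,u)=\log\operatorname{Tr}\exp\big(K-(1-t)V+u\sigma_i^a\big),\qquad0\le t\le1,\quad u\in\mathbb R .
$$

We first bound $\partial_tF=\langle V\rangle$. Fix $t$, $u$, and $j\in\partial i$. Let $\Phi(z')$ be the same log-trace with the strength at site $j$ alone changed to $z'$. The other terms acting on $j$ have total norm at most $\lambda$. Hence $\Phi(z')$ is within $\lambda$ of $\log\cosh z'$ plus a constant. By convexity,

$$
\langle Y_j\rangle=\Phi'(z)\ge\frac{\Phi(z)-\Phi(0)}z\ge\frac{z-\log2-2\lambda}{z}\ge1-\frac{3\lambda}z .
$$

It follows that $\langle I-\Pi\rangle\le\sum_{j\in\partial i}(1-\langle Y_j\rangle)/2\le2\lambda\Delta/z$. Since $V=(I-\Pi)V+\Pi V(I-\Pi)$, the Cauchy–Schwarz inequality gives

$$
|\langle V\rangle|\le2\|V\|\sqrt{\langle I-\Pi\rangle}\le\delta .
$$

Therefore $|F(1,u)-F(0,u)|\le\delta$ for all $u$.

At $t=0$ spin $i$ decouples, so $F(0,u)$ equals $\log\cosh|B+ue_a|$ plus a constant. This function has derivative $m_a(B)$ at zero and second derivative at most 1. Convexity of $F(1,\cdot)$ now gives, for $u>0$,

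$$
\varphi(z)=\partial_uF(1,0)\le\frac{F(1,u)-F(1,0)}u\le m_a(B)+\frac u2+\frac{2\delta}u .
$$

Take $u=2\sqrt\delta$. The lower bound follows in the same way from $u=-2\sqrt\delta$. ∎

The next lemma holds at every temperature, because $z$ acts on a bounded number of sites.

**Lemma 8 (Uniform analyticity).** *The function $\varphi$ extends analytically to the strip $|\operatorname{Im}z|<1/(8\Delta)$, where $|\varphi|\le2$.*

*Proof.* Let $K$ be the Hermitian exponent at a real value of $z$, and let $X=\sum_{j\in U}Y_j$. For complex $w$, the Dyson expansion is

$$
e^{K+wX}-e^K=\sum_{k\ge1}w^k\int_{\substack{s_0+\dots+s_k=1\\ s_0,\dots,s_k\ge0}}e^{s_0K}Xe^{s_1K}\cdots Xe^{s_kK}\,ds_1\cdots ds_k .
$$

By Hölder's inequality for Schatten norms, the integrand has trace norm at most $\|X\|^k\operatorname{Tr}e^K$. The domain has volume $1/k!$, and $\|X\|\le2\Delta$. For $|w|\le1/(8\Delta)$, this gives

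$$
\|e^{K+wX}-e^K\|_1\le(e^{1/4}-1)\operatorname{Tr}e^K\le\tfrac13\operatorname{Tr}e^K .
$$

Now $\varphi(z+w)=\operatorname{Tr}(\sigma_i^ae^{K+wX})/\operatorname{Tr}e^{K+wX}$ is a ratio of entire functions. The numerator has modulus at most $\frac43\operatorname{Tr}e^K$, and the denominator has modulus at least $\frac23\operatorname{Tr}e^K$. ∎

**Lemma 9 (Weak fields determine pinning).** *For every $\eta'\in(0,1)$ there are a power of two $D$ and a constant $C'$, depending only on $\Delta,\lambda,\eta'$, with the following property. For every $\varepsilon\in(0,1]$ there are strengths $0=z_0<\dots<z_{D-1}\le\varepsilon$ and weights $w_k$ such that*

$$
\Big|\sum_kw_k\varphi(z_k)-m_a(B(Y))\Big|\le\eta',\qquad1\le\sum_k|w_k|\le C'\varepsilon^{-D}. \tag{10}
$$

*The strengths and weights depend only on $\Delta,\lambda,\eta',\varepsilon$.*

*Proof.* Choose $z_*$ so that the error in Lemma 7 is $\eta'/3$. The map $\zeta=\tanh(2\pi\Delta z)$ takes the strip of Lemma 8 conformally onto the unit disk. In this variable, $\varphi=\sum_{k\ge0}a_k\zeta^k$, and Cauchy's estimate gives $|a_k|\le2$.

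Let $\zeta_*\in(0,1)$ be the image of $z_*$. Choose the least power of two $D\ge2$ with $2\zeta_*^D/(1-\zeta_*)\le\eta'/3$, and let $p(\zeta)=\sum_{k<D}a_k\zeta^k$. Then $|p(\zeta_*)-m_a(B(Y))|\le2\eta'/3$.

Put $\vartheta=\varepsilon\eta'/(12D^D)$ and $\zeta_k=k\vartheta/D$ for $0\le k<D$. Their preimages $z_k$ lie in $[0,\varepsilon]$. Let $w_k$ be the Lagrange interpolation weights for evaluating at $\zeta_*$ from these points. They sum to one, and

$$
\sum_kw_kp(\zeta_k)=p(\zeta_*),\qquad|w_k|=\prod_{k'\ne k}\frac{|\zeta_*-\zeta_{k'}|}{|\zeta_k-\zeta_{k'}|}\le(D/\vartheta)^{D-1}.
$$

This gives the bound on $\sum_k|w_k|$. Finally, $|\varphi(z_k)-p(\zeta_k)|\le4\vartheta^D$, so replacing $p(\zeta_k)$ by $\varphi(z_k)$ changes the sum by at most $4D^D\vartheta\le\eta'/3$. ∎

The formula (10) is linear in $\varphi$, and its target does not depend on the fields outside $U\cup\{i\}$. It therefore remains valid after averaging over those fields, however strongly they affect the system.

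**Theorem 10.** *For every $\Delta,\lambda,\eta$ there is a constant $C$ with the following property. Let $H$ be any classical or quantum spin Hamiltonian satisfying (9), and let $\varepsilon\in(0,1]$. With non-adaptive fields of strength at most $\varepsilon$, all coefficients $c_P$ can be estimated within $\eta$, with probability at least $1-1/N$, using*

$$
(2/\varepsilon)^C\log N\ \text{ snapshots}\qquad\text{and}\qquad(2/\varepsilon)^CN\log N\ \text{ time}.
$$

*Proof.* Apply Lemma 9 with $\eta'=\eta e^{-2\lambda}/11$.

*Decoding the responses.* Give each site $\nu=\log_2D+3$ bits. The first $\log_2D$ select a strength $z_k$. The other three select a direction, through a fixed map onto the allowed directions. Let $f_{i,a}(\omega)$ be the expectation of $\sigma_i^a$ at the fields encoded by $\omega$. Run Algorithm 2 once per axis, with the measured spins as answers and with

$$
n=\nu N,\qquad d=\nu(2\Delta+1),\qquad\tau=\frac{\eta'}{2^d\sum_k|w_k|}.
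$$

Assume that the conclusion of Lemma 1 holds in every run. This fails with probability at most $3N^{-5}$. In the classical case there is one run, and all $x$ and $y$ components below are zero.

*Computing pinned magnetizations.* Fix $i$. Let $\omega^{Y,k}$ encode, by a fixed rule at each site, zero field at $i$ and the field $z_kY_j$ at every $j\ne i$. For any set $U$ with $i\notin U$ and $|U|\le2\Delta$, define $\Gamma_U(Y)\in\mathbb R^3$ by

$$
\Gamma_U(Y)_a=\sum_kw_k\sum_{\xi}\tilde f_{i,a}(\xi)\,\chi_\xi(\omega^{Y,k}),
$$

where $\xi$ ranges over the vectors supported on the bits of $U\cup\{i\}$. This depends only on the directions in $U$.

With $\hat f_{i,a}$ in place of $\tilde f_{i,a}$, the inner sum is the mean of $f_{i,a}$ over the bits outside $U\cup\{i\}$. The inner sum has at most $2^d$ terms, each accurate within $\tau$. Averaging (10) over the outside fields therefore shows that

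$$
\|\Gamma_U(Y)-m(B(Y))\|_\infty\le2\eta'\qquad\text{whenever }U\supseteq\partial i. \tag{11}
$$

*Selecting a neighborhood.* Let $S$ be the set of sites other than $i$ that occur in some $\xi$ with $\tilde f_{i,a}(\xi)\ne0$ for some $a$. Then $|S|\le3dL$, and $\Gamma_U=\Gamma_{U\cap S}$ for every $U$. Search for a set $J\subseteq S$ with $|J|\le\Delta$ such that

$$
\|\Gamma_{J\cup J'}(Y)-\Gamma_J(Y)\|_\infty\le4\eta'
$$

for all $J'\subseteq S$ with $|J'|\le\Delta$ and all directions on $J\cup J'$.

By (11), the set $J=\partial i\cap S$ passes this test. Conversely, let $J$ be any set that passes, and take $J'=\partial i\cap S$. Since $\Gamma_{J\cup J'}=\Gamma_{J\cup\partial i}$, we obtain

$$
\|\Gamma_J(Y)-m(B(Y))\|_\infty\le6\eta'\qquad\text{for all }Y .
$$

*Recovering the coefficients.* Project $\Gamma_J(Y)$ onto the Euclidean ball of radius $\tanh\lambda$, apply $m^{-1}$, and call the result $\tilde B(Y)$. On this ball, the Jacobian of $m^{-1}$ has eigenvalues $\cosh^2|B|$ and $|B|/\tanh|B|$, both at most $e^{2\lambda}$. Hence

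$$
|\tilde B(Y)-B(Y)|\le6\sqrt3\,e^{2\lambda}\eta'\le\eta .
$$

Let $P$ be any Pauli string with $P_i=\sigma^a$. Draw independent uniform signs $s_j$ for $j\ne i$. Set $Y_j=s_jP_j$ if $P_j\ne I$, and $Y_j=s_j\sigma_j^z$ otherwise. In the average

$$
\mathbb E\Big[B_a(Y)\prod_{j\ne i:\,P_j\ne I}s_j\Big],
$$

every string other than $P$ contributes zero, so the average equals $c_P$. Replacing $B$ by $\tilde B$ gives an estimate within $\eta$.

Since $\tilde B$ depends only on the directions in $J$, this estimate vanishes unless $P$ is supported in $J\cup\{i\}$. At most $3\cdot4^\Delta$ estimates need to be computed at site $i$, each as an average of at most $2^\Delta$ terms. For each $P$, we report the estimate from the first site in its support.

*Cost.* The number $d$ depends only on $\Delta,\lambda,\eta$, and $1/\tau$ is at most a constant times $\varepsilon^{-D}$. The processing after Algorithm 2 costs $(d/\tau)^{O(\Delta)}$ per site. Lemma 1 now gives both bounds. ∎

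## VI. Assessment of optimality

The dependence on $N$ cannot be improved, even with much stronger control.

**Theorem 11.** *Consider Ising models whose graph is an unknown perfect matching with a known nonzero coupling. An algorithm that recovers each matching with probability at least $2/3$ must, for some matching, read $\Omega(N\log N)$ spin values in expectation. In particular, it needs $\Omega(\log N)$ snapshots. This holds for adaptive fields of any strength.*

*Proof.* Suppose that the expected number of values read is at most $k$ for every matching. Stop the algorithm after $6k$ reads. By Markov's inequality, it still succeeds with probability at least $1/2$. For each choice of its random bits, it now has at most $2^{6k}$ possible outputs. Its success probability on a uniformly random matching is therefore at most $2^{6k}/(N-1)!!$. This forces $k=\Omega(N\log N)$. ∎

There is also a reason for the polynomial dependence on $1/\varepsilon$. When $\varepsilon\le1/N$, perturbed snapshots of classical spins can be generated from unperturbed ones, by accepting a sample $x$ with probability $e^{h\cdot x-1}\ge e^{-2}$. A version of Theorem 5 with cost polylogarithmic in $1/\varepsilon$ would thus solve the light bulb problem in time $N\,\mathrm{polylog}\,N$. Similarly, a single interaction of order $k$ is an instance of sparse parity with noise. If the power of $1/\varepsilon$ in Theorem 10 were independent of $\Delta$, that problem could be solved with an exponent independent of $k$.

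## VII. Conclusion

Arbitrarily weak fields reduce network reconstruction to the cost of reading logarithmically many snapshots. For pairwise models, they give a greedy descent in which both the search for candidates and the number of iterations are controlled rigorously. For general spin systems, they determine the effect of pinning a neighborhood. As a result, low temperature, higher-order interactions, and noncommuting terms affect only the constant in front of $N\log N$.

The results require calibrated fields at every node, and they do not settle the complexity of purely observational reconstruction. We have not optimized the constants or tested the algorithms numerically. The dependence in Theorem 5 is polynomial in $e^\lambda$, $1/\eta$, and $1/\varepsilon$. Our proof of Theorem 10 gives only $C=\exp(\mathrm{poly}(\Delta e^\lambda/\eta))$, so that theorem establishes the scaling in $N$ and is not a practical procedure. Reducing this constant, and allowing only some of the nodes to be driven, are natural next steps.
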